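# Selected Actions in Offline Clustering of Bandits: What the Logging Policy Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline clustering of linear bandits (Liu et al., 2025), every logged action is one of $S$ random candidates, picked by a policy that the learner does not know. We determine what this freedom of the logger costs. For every candidate distribution, we find the minimax suboptimality under sufficient data up to an absolute constant. For candidates uniform on the sphere in $\mathbb R^d$, $K$ test actions and $N$ samples in the test user's cluster, it is $\sqrt{d(\min\{d,\log K\}+S^2)/N}$. Selection therefore has an additive price, and a logger gains nothing by reacting to rewards. Ridge-based rules, including the existing algorithms, can lose $dS/\sqrt N$ with only two test actions. Clustering behaves differently. Telling apart two users at distance $\gamma$ takes $\Theta(d(\sqrt d+S^2)/\gamma^2)$ samples under stationary loggers, but $\Theta(d(S\sqrt d+S^2)/\gamma^2)$ under adaptive ones. One algorithm attains both adaptive rates.

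## 1 Introduction

Liu et al. (2025) introduced the Off-ClusBand problem. A learner holds a fixed log for each of $U$ users, decides which users share the test user's preferences, and pools their data to choose an action. The logs obey a single rule: in each round, $S$ candidates are drawn from a distribution $\rho$, and some policy picks one.

Their guarantees account for this policy through a smoothed regularity parameter $\tilde\lambda_a$. If each user has about $d/(\tilde\lambda_a\gamma^2)+\tilde\lambda_a^{-2}$ samples, their algorithms have suboptimality $\tilde O(\sqrt{d/(\tilde\lambda_aN)})$. Their lower bound has order $\sqrt{d/N}$ and does not involve $S$. For the spherical candidates used in their experiments, $1/\tilde\lambda_a\ge 2^Sd$, so the two bounds are exponentially far apart.

An online learner can avoid this issue by exploring uniformly. An offline learner cannot. We therefore ask: **how much harm can a logger do by choosing among $S$ random candidates, and does it help the logger to see the rewards?** The answer differs between deciding and clustering, as Table 1 shows.

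**Table 1.** Spherical candidates, with $k=\min\{d,\lfloor\log_2K\rfloor\}$ and small $\gamma$. The last two columns are tight up to absolute constants.

| | Guarantee of Liu et al. | Stationary loggers | Adaptive loggers |
|---|---|---|---|
| $N\times(\text{suboptimality})^2$ | $d/\tilde\lambda_a\ge 2^Sd^2$ | $d(k+S^2)$ | $d(k+S^2)$ |
| $\gamma^2\times$ samples to compare two users | $d/\tilde\lambda_a\ge 2^Sd^2$ | $d(\sqrt d+S^2)$ | $d(S\sqrt d+S^2)$ |

**Contributions.** (i) Section 3 attaches to $(\rho,S)$ a profile $T_1\le\dots\le T_d$. Section 4 gives an algorithm that clusters from $O(\sqrt{T_1T_d}\log(U/\delta)/\gamma^2)$ samples per user and then has suboptimality $O(\sqrt{T_k/N})$. Theorem 5.1 matches this suboptimality for every $\rho$, $S$ and $K$.

(ii) Theorem 4.5 evaluates the profile for all centered log-concave distributions and for the sphere. Selection adds a term of order $S^2/\lambda_a$, whatever $k$ is. Theorem 5.2 shows that ridge-based rules miss the optimal rate by a factor $\sqrt d$.

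(iii) Theorem 5.3 determines the cost of comparing two users. The worst logger is a familiar one: it shows the candidate whose predicted reward is closest to zero.

## 2 Related Works

**Clustering of Bandits.** The online problem is due to Gentile et al. (2014), and $\tilde\lambda_a$ to Wang et al. (2023). Li et al. (2025) remove $\tilde\lambda_a$ online through uniform exploration. The offline model, the threshold $\hat\gamma$ and the pooling of one-hop neighbors are taken from Liu et al. (2025).

**Adaptively Collected Data.** For fixed designs, simple regret is governed by a Gaussian width (Maiti et al., 2026; Chandak et al., 2026). Unrestricted adaptivity can inflate the error in a single direction by $\sqrt d$ (Khamaru et al., 2021; Lattimore, 2023). Theorem 5.2 adapts the idea behind those constructions to a logger confined to random candidates. Lin et al. (2023) avoid the inflation when only a few coordinates are adaptive, whereas here all of them may be.

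Reading the data backwards is also a known idea. Deshpande et al. (2018) interpret their debiasing method as reverse SGD, and Jain et al. (2021) use reverse replay for stationary linear systems. We combine it with iterate averaging (Polyak and Juditsky, 1992) and a telescoping identity of the kind studied by Angelopoulos et al. (2025). Our analysis follows the whole spectrum of an unknown, changing covariance, which the additive rate requires.

**Comparing Regression Vectors.** With i.i.d. designs, testing is cheaper than estimation by a factor $\sqrt d$ (Ingster et al., 2010). Inner products of independent estimates realize this saving (Chen and Qin, 2010), and Kong et al. (2020) use them to cluster tasks. We use the same statistic. We know of no earlier result on how much of the saving survives adaptive selection.

## 3 Problem Formulation

User $u\in[U]$ has a preference vector $\theta_u\in\mathbb R^d$ with $\|\theta_u\|\le1$ and a log of $N_u$ action–reward pairs. Users with equal vectors form a cluster, and unequal vectors are at least $\gamma$ apart. For a set $\mathcal V$ of users, $N_{\mathcal V}=\sum_{v\in\mathcal V}N_v$.

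**Assumption 3.1 (Selected Actions).** The distribution $\rho$ is supported on the unit ball, and $\mathbb E_\rho[aa^\top]$ has least eigenvalue $\lambda_a>0$. In each round of user $u$, $S$ fresh candidates are drawn independently from $\rho$. A *logger* picks one of them, $a$, by an arbitrary randomized rule that may depend on this user's past. The reward is $r=\langle\theta_u,a\rangle+\varepsilon$, where $\varepsilon$ is centered and 1-subgaussian given the past and $a$. Different users' logs are independent.

The learner sees neither the rule nor the rejected candidates. We call a logger *stationary* if it applies a fixed rule and the resulting pairs $(a,r)$ are i.i.d.

The learner is given a user $u_{\rm test}$ and a compact subset $\mathcal A_{\rm test}$ of the unit ball with at most $K\in[2,\infty]$ points. It outputs $\hat a\in\mathcal A_{\rm test}$ and loses
$$\mathrm{SubOpt}=\max_{a\in\mathcal A_{\rm test}}\langle\theta_{u_{\rm test}},a-\hat a\rangle .$$
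Throughout, $k=\min\{d,\lfloor\log_2K\rfloor\}$, and $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

**Definition 3.2 (Selection Profile).** Let $\mathcal C_S$ be the set of matrices $\mathbb E[aa^\top]$ obtainable by selecting $a$ from $S$ candidates with a randomized rule. For $j\in[d]$, define
$$T_j=T_j(S)=\sup_{\Sigma\in\mathcal C_S}\ \big(\text{sum of the $j$ largest eigenvalues of }\Sigma^{-1}\big).$$

**Remark 3.3 (Relation to $\tilde\lambda_a$).** We have $T_1=1/\kappa$, where
$$\kappa=\min_{\|v\|=1}\mathbb E\min_{i\le S}\langle v,a_i\rangle^2 .$$
We assume only that $\kappa>0$. Since $\operatorname{tr}\Sigma\le1$, we have $jd\le T_j\le jT_1$.

Liu et al. also assume that $\langle v,a\rangle^2$ is $\sigma^2$-subgaussian, and set $\tilde\lambda_a=\int_0^{\lambda_a}(1-e^{-(\lambda_a-x)^2/2\sigma^2})^S dx$. Integrating the tail of the minimum gives $\kappa\ge\tilde\lambda_a$. On the sphere with $d\ge4$, we have $\sigma^2\ge\operatorname{Var}\langle v,a\rangle^2\ge d^{-2}$, so $\tilde\lambda_a\le2^{-S}/d$.

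## 4 Algorithm for Unknown Loggers: Off-BCLUB

### 4.1 Algorithm 1: Off-BCLUB

Both phases use one subroutine, the *backward pass* $\mathrm{BP}_\eta$. Given $(a_t,r_t)_{t\le n}$, it sets $\psi_{n+1}=0$, computes
$$\psi_t=\psi_{t+1}+\eta\,a_t\big(r_t-\langle a_t,\psi_{t+1}\rangle\big),\qquad t=n,\dots,1,$$
and returns $\frac1n\sum_{t=1}^n\psi_t$. This takes $O(nd)$ time.

> **Algorithm 1: Off-BCLUB**
>
> **Input:** $u_{\rm test}$, $\mathcal A_{\rm test}$, the logs, $\hat\gamma\in(0,2]$, $\delta\in(0,\frac12)$, and a bound $\bar T\ge\sqrt{T_1T_d}$.
>
> **Initialization:** $\ell=\lceil10^4\bar T/\hat\gamma^2\rceil$, $L=\lceil8\log(U/\delta)\rceil$, $N_{\min}=4\ell L$, $\mathcal V=\{u_{\rm test}\}$.
>
> **Cluster Phase** (skipped if $N_{u_{\rm test}}<N_{\min}$). For each $v\ne u_{\rm test}$ with $N_v\ge N_{\min}$:
> 1. Cut the first $2\ell L$ samples of both users into $2L$ consecutive blocks of length $\ell$.
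> 2. Let $\hat\Delta_i$ be the difference of the two users' $\mathrm{BP}_1$ estimates on block $i$.
> 3. Add $v$ to $\mathcal V$ if $\langle\hat\Delta_{2i-1},\hat\Delta_{2i}\rangle\le\hat\gamma^2/2$ for more than half of $i\in[L]$.
>
> **Decision Phase.**
> 1. Concatenate the unused samples of the users in $\mathcal V$, each log in its original order. Let $n$ be their number and $m=2k+\lceil\log n\rceil$.
> 2. Compute $\hat\theta$ by $\mathrm{BP}_{1/m}$ and output $\arg\max_{a\in\mathcal A_{\rm test}}\langle\hat\theta,a\rangle$.

The input $\bar T=\sqrt d/\tilde\lambda_a$ is valid in the model of Liu et al., so the algorithm needs no more knowledge than theirs. The phases use disjoint samples because $\mathcal V$ depends on the noise of the Cluster Phase.

### 4.2 Upper Bound for Off-BCLUB

Let $\mathcal W\subseteq\mathcal V$ be the set of accepted users outside the test user's cluster. All proofs are in Appendix A.

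**Lemma 4.1 (Neighbors).** With probability at least $1-\delta$, every tested user in the test user's cluster is accepted, and every tested user at distance at least $\hat\gamma$ is rejected.

**Theorem 4.2 (Upper Bound).** On the event of Lemma 4.1, conditionally on the samples used in the Cluster Phase,
$$\mathbb E\,\mathrm{SubOpt}\ \lesssim\ \sqrt{\frac{T_k}{N_{\mathcal V}}}+\frac{\hat\gamma N_{\mathcal W}}{N_{\mathcal V}}+\frac{T_1(k+\log N_{\mathcal V})(1+\hat\gamma|\mathcal W|)}{N_{\mathcal V}} .$$

**Corollary 4.3 (Sufficient Data).** Let $\hat\gamma\le\gamma$. Suppose that each user in the test user's cluster has at least $N_{\min}$ samples, and that together they have $N\ge T_1^2$. Then
$$\mathbb E\,\mathrm{SubOpt}\lesssim\sqrt{T_k/N}+\delta .$$

**Remark 4.4 (Analysis of Theorem 4.2).** The first two terms are noise and bias. Compared with Theorems 4.4 and 5.2 of Liu et al., the noise factor $d/\tilde\lambda_a$ becomes $T_k\le k/\tilde\lambda_a$, and the leading bias term loses its factor $1/\tilde\lambda_a$. The coefficient of $\gamma^{-2}$ in the per-user requirement falls from $d/\tilde\lambda_a$ to $\sqrt{T_1T_d}\le\sqrt d/\tilde\lambda_a$. Their burn-in of order $\tilde\lambda_a^{-2}\ge T_1^2$ is now needed once per cluster instead of once per user.

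### 4.3 The Price of Selection

**Theorem 4.5 (Additive Law).** If $\rho$ is centered and log-concave, then for all $S$ and $j$,
$$T_j(S)\asymp T_j(1)+S^2/\lambda_a .$$
If $\rho$ is uniform on the unit sphere and $d\ge3$, then $T_j\asymp d(j+S^2)$, and every $\Sigma\in\mathcal C_S$ satisfies $\|\Sigma^{-1}\|_F\lesssim d(\sqrt d+S^2)$.

**Remark 4.6 (Interpretation of Theorem 4.5).** A logger can reduce the variance in one direction by a factor $S^2$. In $j$ directions at once, it can achieve only $O(S^{2/j})$. Some condition on $\rho$ is necessary. If candidates have a uniform direction and a length that is equally likely to be $1$ or $2^{-S/2}$, picking the shortest gives $T_j\ge jd\,2^{S-1}$.

## 5 Lower Bounds and Optimality

### 5.1 Lower Bound for Decisions

**Theorem 5.1.** Fix any $\rho$, $S$, $K$ and $\gamma\le1/2$, and let the test user's cluster have $N$ samples. For every algorithm, even one that is told the clusters and the logger, there is an instance with a stationary logger on which
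$$\mathbb E\,\mathrm{SubOpt}\ge\tfrac16\min\big\{1,\sqrt{T_k/N}\big\}.$$

Together with Corollary 4.3, taken with $\delta\le N^{-1/2}$, this identifies the minimax rate as $\sqrt{T_k/N}$. It is the same for stationary and adaptive loggers.

### 5.2 Lower Bound for Ridge-Based Rules

Let $M=\lambda I+\sum_ta_ta_t^\top$ for a fixed $\lambda>0$. A *ridge-based rule* maximizes $\langle M^{-1}\sum_tr_ta_t,a\rangle-\beta\|a\|_{M^{-1}}$ for some $\beta$, which may depend on the data. With one user, both Off-CLUB and Off-C$^2$LUB have this form.

**Theorem 5.2.** Let $\rho$ be uniform on the sphere, with $d\ge4$, $S\ge2$, $U=1$ and $\mathcal A_{\rm test}=\{\pm e_1\}$. Fix $\lambda$. For all large even $N$, there is an instance on which every ridge-based rule has
$$\mathbb E\,\mathrm{SubOpt}\gtrsim\sqrt{dT_1/N}\asymp dS/\sqrt N .$$

The optimal rate here is $\sqrt{T_1/N}$. No sharper analysis or retuned penalty can therefore make the earlier algorithms optimal.

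### 5.3 Lower Bound for Clustering

Consider deciding between $\theta_u=\theta_v$ and $\|\theta_u-\theta_v\|\ge\gamma$, with error probability at most $1/4$ on every instance. Let $n_{\rm ad}$ be the least number of samples per user for which this is possible under Assumption 3.1. Define $n_{\rm st}$ in the same way for stationary loggers.

**Theorem 5.3.** Let $\rho$ be uniform on the sphere, with $d\ge4$ and $\gamma\le1/20$. Then
$$n_{\rm ad}\asymp\frac{\sqrt{T_1T_d}}{\gamma^2}\asymp\frac{d\,(S\sqrt d+S^2)}{\gamma^2}.$$
If also $\gamma^2\le1/\log d$, then
$$n_{\rm st}\asymp\frac{d\,(\sqrt d+S^2)}{\gamma^2}.$$
Both lower bounds hold even when the learner knows the loggers.

**Remark 5.3 (Why Clustering Differs).** A test that uses too few samples to estimate $\theta_u-\theta_v$ works by checking whether new data agree with the current rough estimate. That check involves one direction at a time, and one direction is what a logger can suppress. The resulting gap is $n_{\rm ad}/n_{\rm st}\asymp d^{1/4}$ at $S\asymp d^{1/4}$.

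## 6 Conclusion

The selection profile determines the minimax suboptimality of Off-ClusBand under sufficient data. Feedback from rewards to the logger does not change that rate, but it does make users harder to compare.

The results are theoretical and the constants are not optimized. Theorem 5.3 concerns two users and spherical candidates. It leaves open the exact comparison cost for general $\rho$, and whether a large cluster can lower the per-user requirement under adaptive logging.

## A Detailed Proofs

### A.1 The Backward Pass

Call $(a_t,r_t)_{t\le n}$, adapted to a filtration $(\mathcal F_t)$, a *logged sequence* if:

- $\|a_t\|\le1$ and $\Sigma_t=\mathbb E[a_ta_t^\top\mid\mathcal F_{t-1}]\in\mathcal C_S$;
- $r_t=\langle\theta_t,a_t\rangle+\varepsilon_t$, where $\theta_t$ is $\mathcal F_0$-measurable and $\varepsilon_t$ is centered and 1-subgaussian given $\mathcal F_{t-1}$ and $a_t$.

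Logs are independent. Hence, after conditioning on an initial segment of each, any concatenation of their continuations is a logged sequence. Expectations below are conditional on $\mathcal F_0$.

An *input* is a sequence of bounded $\mathcal F_{t-1}$-measurable vectors $x_t$. For $\eta\le1$, define $b_0=0$ and
$$c_t=b_{t-1}+\eta x_t,\qquad z_t=\langle c_t,a_t\rangle,\qquad b_t=c_t-\eta z_ta_t .$$
These quantities are linear in the input, and $c_t$ is $\mathcal F_{t-1}$-measurable. Put
$$Q=\sum_tz_t^2,\qquad \bar Q=\sum_tc_t^\top\Sigma_tc_t,\qquad Z=\sum_tx_t^\top\Sigma_t^{-1}x_t .$$

**Lemma A.1 (Second Moments).** We have $\mathbb EQ\le4\mathbb EZ$ and
$$\sum_t\langle x_t,\psi_t-\theta_t\rangle=\sum_tz_t\varepsilon_t-\frac1\eta\sum_t\langle b_t-b_{t-1},\theta_t\rangle. \tag{1}$$
If $\theta_t\equiv\theta$ with $\|\theta\|\le1$, the output $\hat\theta$ of $\mathrm{BP}_1$ satisfies
$$\mathbb E\langle x,\hat\theta-\theta\rangle^2\le9T_1\|x\|^2/n,\qquad \mathbb E\|\hat\theta-\theta\|^2\le9T_d/n. \tag{2}$$

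*Proof.* The two recursions give $\langle c_t,\psi_t\rangle=\langle b_t,\psi_{t+1}\rangle+\eta z_tr_t$. Therefore
$$\eta\langle x_t,\psi_t\rangle=\langle b_t,\psi_{t+1}\rangle-\langle b_{t-1},\psi_t\rangle+\eta z_tr_t .$$
Summing yields $\sum\langle x_t,\psi_t\rangle=\sum z_tr_t$. Substituting $z_ta_t=x_t-(b_t-b_{t-1})/\eta$ proves (1).

Next,
$$\|b_t\|^2\le\|c_t\|^2-\eta z_t^2,\qquad\|c_t\|^2\le\|b_{t-1}\|^2+2\eta\langle c_t,x_t\rangle. \tag{3}$$
Summing and applying Cauchy–Schwarz gives
$$Q+\|b_n\|^2/\eta\le2\sqrt{Z\bar Q}. \tag{4}$$
Since $\mathbb E\bar Q=\mathbb EQ<\infty$, we get $\mathbb EQ+\mathbb E\|b_n\|^2/\eta\le2\sqrt{\mathbb EZ\,\mathbb EQ}$. Hence $\mathbb EQ\le4\mathbb EZ$ and $\mathbb E\|b_n\|^2\le\eta\,\mathbb EZ$.

For $\eta=1$ and $x_t\equiv x$, equation (1) reads $n\langle x,\hat\theta-\theta\rangle=\sum z_t\varepsilon_t-\langle b_n,\theta\rangle$. The $L^2$ norm of the right side is at most $3\sqrt{\mathbb EZ}$. This gives the first bound in (2). For the second, sum over an orthonormal basis and use $\operatorname{tr}\Sigma_t^{-1}\le T_d$. ∎

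**Lemma A.2 (Tails).** Let $\|x_t\|\le1$ and $\eta=1/m$, where $m\ge\max\{1,\log n\}$. With probability at least $1-2e^{-m}$,
$$\max_t\|b_t\|\le\max_t\|c_t\|\le10T_1\qquad\text{and}\qquad Q\le8Z+100mT_1^2 .$$

*Proof.* We use $e^{-s}\le1-s/2$ on $[0,1]$ twice. Let $y_t=\kappa m\|c_t\|$. When $c_t\neq0$, let $\zeta_t=z_t^2/\|c_t\|^2\in[0,1]$, whose conditional mean is at least $\kappa$. By (3),
$$y_{t+1}\le y_t-y_t\zeta_t/(2m)+\kappa .$$
If $y_t\ge4m$, then
$$\mathbb E[e^{y_{t+1}/2}\mid\mathcal F_{t-1}]\le e^{y_t/2}(1-\kappa/2)e^{\kappa/2}\le e^{y_t/2}.$$
Otherwise $e^{y_{t+1}/2}\le e^{3m}$. So $e^{y_t/2}+(n-t)e^{3m}$ is a nonnegative supermartingale with initial value at most $ne^{3m}$. By Ville's inequality, $\max_ty_t\le10m$ except with probability $ne^{-2m}\le e^{-m}$.

Put $B=100T_1^2$. When $\|c_t\|^2\le B$, we have $z_t^2/B\le1$. Hence
$$\exp\Big(\frac1B\sum_t\mathbf 1\{\|c_t\|^2\le B\}\big(\tfrac12c_t^\top\Sigma_tc_t-z_t^2\big)\Big)$$
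has mean at most one. Outside a further event of probability $e^{-m}$, it follows that $\bar Q\le2Q+2Bm$. Then (4) gives $Q\le4Z+\bar Q/4\le4Z+Q/2+Bm/2$. ∎

### A.2 Proof of Lemma 4.1

Fix a tested pair with true difference $\Delta$. Condition on both users' samples before block $2i-1$. Write $\hat\Delta_{2i-1}=\Delta+\xi_1$ and $\hat\Delta_{2i}=\Delta+\xi_2$, and let $G$ be their inner product. Then
$$G-\|\Delta\|^2=\langle\Delta,\xi_1\rangle+\langle\Delta+\xi_1,\xi_2\rangle .$$
Put $s=6\sqrt{T_1/\ell}$ and $R=6\sqrt{T_d/\ell}\ge s$. Apply (2) to both users, conditioning also on block $2i-1$ for the last term. This gives
$$\mathbb E\big|G-\|\Delta\|^2\big|\le2s\|\Delta\|+sR\le\frac{\|\Delta\|^2}{16}+17sR\le\frac{\|\Delta\|^2+\hat\gamma^2}{16},$$
since $17\cdot36/10^4<1/16$.

If $\Delta=0$ or $\|\Delta\|\ge\hat\gamma$, Markov's inequality shows that comparing $G$ with $\hat\gamma^2/2$ errs with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half of the $L$ comparisons err with probability at most $e^{-L/8}\le\delta/U$. A union bound finishes the proof. ∎

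### A.3 Proofs of Theorem 4.2 and Corollary 4.3

Condition on the Cluster Phase and write $\theta=\theta_{u_{\rm test}}$. The Decision Phase receives a logged sequence of length $n\in[N_{\mathcal V}/2,N_{\mathcal V}]$. The vector $\theta_t-\theta$ is constant on each user's segment. It vanishes outside $\mathcal W$ and has norm at most $\hat\gamma$.

Let $\mathcal X=\mathcal A_{\rm test}$ if $k<d$. If $k=d$, let $\mathcal X$ be a minimal $\frac12$-net of the unit sphere. In both cases $|\mathcal X|\le5^k$ and
$$\mathrm{SubOpt}\le4\max_{x\in\mathcal X}|\langle x,\hat\theta-\theta\rangle| .$$

**Splitting the input.** Let $P_t$ project onto eigenvectors for the $k$ smallest eigenvalues of $\Sigma_t$, chosen measurably. The learner does not know $P_t$, but it is $\mathcal F_{t-1}$-measurable and can be used in the analysis. Split the constant input $x$ into $P_tx$ and $(I-P_t)x$. By linearity, the corresponding weights satisfy $z_t(x)=z_t'(x)+z''_t(x)$.

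**Poorly covered directions.** Linearity gives $\sum_tz'_t(x)\varepsilon_t=\langle x,Y\rangle$ for a random vector $Y$. Apply Lemma A.1 to each basis vector and sum:
$$\mathbb E\|Y\|^2\le4\,\mathbb E\sum_t\operatorname{tr}(P_t\Sigma_t^{-1}P_t)\le4nT_k. \tag{5}$$

**Remaining directions.** Every other eigenvalue of $\Sigma_t^{-1}$ is at most $T_k/k$. So the input $(I-P_t)x$ has $Z\le nT_k/k$. Let $E$ be the event that the conclusions of Lemma A.2 hold for the inputs $x$ and $(I-P_t)x$, for all $x\in\mathcal X$. Then $\mathbb P(E^c)\le4\cdot5^ke^{-m}\le4/n$. On $E$,
$$\sum_tz_t''(x)^2\le q:=8nT_k/k+100mT_1^2 .$$

For every real $\alpha$, the variable $\exp(\alpha\sum z_t''\varepsilon_t-\frac{\alpha^2}2\sum z_t''^2)$ has mean at most one. Thus $Y'=\mathbf 1_E\max_{x\in\mathcal X}|\sum_tz_t''(x)\varepsilon_t|$ satisfies $\mathbb Ee^{\alpha Y'}\le3\cdot5^ke^{\alpha^2q/2}$ for $\alpha>0$. Jensen's inequality and optimization over $\alpha$ give
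$$\mathbb EY'\le\sqrt{2q\log(3\cdot5^k)}\lesssim\sqrt{nT_k}+mT_1. \tag{6}$$

**Combining the terms.** Apply (1) with $x_t\equiv x$. In its last sum, the contribution of $\theta$ telescopes over the whole sequence. The contribution of $\theta_t-\theta$ telescopes over each segment in $\mathcal W$. On $E$, for all $x\in\mathcal X$,
$$n|\langle x,\hat\theta-\theta\rangle|\le\|Y\|+Y'+\hat\gamma N_{\mathcal W}+10mT_1(1+2\hat\gamma|\mathcal W|).$$
Off $E$, we have $\mathrm{SubOpt}\le2$. Together with (5) and (6), this proves the theorem.

For the corollary, on the event of Lemma 4.1 the set $\mathcal V$ is exactly the cluster. Since $T_1\le\sqrt N$ and $T_k\ge\max\{k^2,T_1\}$,
$$\frac{T_1(k+\log N)}N\le\frac{k}{\sqrt N}+\sqrt{\frac{T_1}{N}}\cdot\frac{\log N}{N^{1/4}}\lesssim\sqrt{\frac{T_k}N}.$$
The complementary event contributes at most $2\delta$. ∎

### A.4 Proof of Theorem 4.5

**Upper bound.** Let $\Sigma_0$ be the covariance of $\rho$, and fix a selection rule with second moment $\Sigma$. A selected point lies in a set only if some candidate does, so its law is at most $S\rho$.

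Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $\Sigma'=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$. Let $X$ be the projection of $\Sigma_0^{-1/2}a$ onto the span of the first $i$ eigenvectors. Marginals of isotropic log-concave laws are isotropic and log-concave. By Lemma B.1, $X$ therefore has density at most $SC_0^i$. Also $\mathbb E\|X\|^2\le i\mu_i$. These two facts bound its differential entropy from both sides:
$$-\log(SC_0^i)\le h(X)\le\tfrac i2\log(2\pi e\mu_i).$$
Thus $1/\mu_i\le C_1S^{2/i}$, where $C_1=2\pi eC_0^2$.

For $i>\log S$, we have $S^{2/i}\le e^2$. The remaining values sum to at most $S^2+S\log S\le2S^2$. Consequently $\Sigma'^{-1}\preceq C_1(e^2I+R)$ for some $R\succeq0$ with $\operatorname{tr}R\le2S^2$, and
$$\Sigma^{-1}\preceq C_1\big(e^2\Sigma_0^{-1}+\Sigma_0^{-1/2}R\,\Sigma_0^{-1/2}\big). \tag{7}$$
The last matrix has trace at most $2S^2/\lambda_a$. The sum of the $j$ largest eigenvalues is monotone and subadditive, which gives the upper bound.

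**Lower bound.** Always taking the first candidate shows $T_j(S)\ge T_j(1)$. Apply Lemma B.2 along an eigenvector for $\lambda_a$ to obtain
$$\kappa\le\lambda_a\int_0^\infty2te^{-c_0St}\,dt\lesssim\lambda_a/S^2 .$$
Hence $T_j\ge T_1\gtrsim S^2/\lambda_a$.

**The sphere.** For $d\ge3$, its one-dimensional marginals are log-concave, so the lower bound applies. Multiplying each candidate by a suitable independent radius makes it uniform in the ball. This multiplies the selected second moment by $d/(d+2)$. Both upper bounds now follow from (7) for the ball, where $\Sigma_0=I/(d+2)$. ∎

### A.5 Proof of Theorem 5.1

We use Assouad's method. Choose $\Sigma\in\mathcal C_S$ whose $k$ smallest eigenvalues $\mu_i$ satisfy $T:=\sum_{i\le k}1/\mu_i\ge T_k/2$. Let $v_i$ be corresponding orthonormal eigenvectors. Use the associated rule in every round, with standard Gaussian noise. Put $N'=\max\{N,T\}$, and for $\omega\in\{\pm1\}^k$ define
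$$\theta_\omega=\sum_{i\le k}\frac{\omega_iv_i}{2\sqrt{\mu_iN'}},\qquad a_\omega=\sum_{i\le k}\frac{\omega_iv_i}{\sqrt{\mu_iT}} .$$
The $2^k\le K$ unit vectors $a_\omega$ form $\mathcal A_{\rm test}$. The test user's cluster has vector $\theta_\omega$, of norm at most $1/2$. All other users share a fixed unit vector, so they respect the gap and carry no information about $\omega$.

Flipping one sign of $\omega$ changes the law of the data by KL divergence $N/(2N')\le1/2$, and hence by total variation at most $1/2$. For uniform $\omega$, each sign of the chosen action is therefore wrong with probability at least $1/4$. A wrong $i$th sign costs $1/(\mu_i\sqrt{N'T})$. The average suboptimality is at least $\frac14\sqrt{T/N'}$, which proves the claim. ∎

### A.6 Proof of Theorem 5.2

Say that a logger *avoids* a vector $v$ if it picks the candidate minimizing $|\langle v,a\rangle|$. For a unit vector $v$, symmetry gives the second moment
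$$\Sigma_v=\kappa vv^\top+\mu(I-vv^\top),\qquad\mu=\frac{1-\kappa}{d-1}.$$
Since $S\ge2$, we have $\kappa\le(\mathbb E_\rho|\langle e_1,a\rangle|)^2$. For a standard Gaussian vector $g$, the right side equals $(2/\pi)/(\mathbb E\|g\|)^2\le2/(\pi(d-1))$. As $d\ge4$, this yields $\kappa\le1/4$ and $\kappa\le0.81\mu$.

**The instance.** Let $N=2n$, let the noise be standard Gaussian, and set $\theta=-\frac1{250}\sqrt{(d-1)T_1/n}\;e_1$. For the first $n$ rounds, the logger avoids $e_1$. It then lets $w$ be the direction of the component of $\sum_{t\le n}r_ta_t$ orthogonal to $e_1$. For the last $n$ rounds, it avoids
$$v=e_1\cos\varphi+w\sin\varphi,\qquad\text{where }\varphi=\arcsin\sqrt{\kappa/\mu}.$$

**The limit.** The law of large numbers and the central limit theorem hold uniformly in $v$, by rotation invariance. Hence the ridge estimate $\hat\theta$ satisfies
$$\sqrt n(\hat\theta-\theta)\Rightarrow H^{-1}(g_1+g_2),\qquad H=\Sigma_{e_1}+\Sigma_v,$$
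where $g_1\sim\mathcal N(0,\Sigma_{e_1})$ and $g_2\mid g_1\sim\mathcal N(0,\Sigma_v)$. In the limit, $w=h/\|h\|$, where $h$ is the component of $g_1$ orthogonal to $e_1$. Here we used that $\sqrt n\,\Sigma_{e_1}\theta$ is a fixed multiple of $e_1$.

Put $\nu=\mu-\kappa\ge0.19\mu$. The matrix $H$ preserves the plane spanned by $e_1$ and $w$, where it equals
$$\begin{pmatrix}2\kappa+\nu\sin^2\varphi&-\nu\sin\varphi\cos\varphi\\-\nu\sin\varphi\cos\varphi&2\mu-\nu\sin^2\varphi\end{pmatrix}.$$
The determinant is $4\kappa\mu+\nu^2\sin^2\varphi\le5\kappa\mu$. Therefore
$$e_1^\top H^{-1}w\ge\frac{0.19^{3/2}}{5\sqrt{\kappa\mu}}\ge\frac{\sqrt{(d-1)T_1}}{61}.$$

**The loss.** Given $h$, the first coordinate of the limit is $\|h\|\,e_1^\top H^{-1}w$ plus a centered Gaussian. Moreover, $\|h\|^2\sim\mu\chi^2_{d-1}$ has mean at least $3/4$ and exceeds $1/4$ with probability at least $1/2$. So this coordinate is at least $\sqrt{(d-1)T_1}/122$ with probability at least $1/4$.

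For large $n$, it follows that $\langle\hat\theta,e_1\rangle>0$ with probability at least $1/5$. The two test actions receive the same penalty. On this event the rule picks $e_1$ and loses $2\|\theta\|\gtrsim\sqrt{dT_1/N}$. ∎

### A.7 Proof of Theorem 5.3

**Adaptive upper bound.** A single comparison from Section A.2, with $\hat\gamma=\gamma$, errs with probability at most $1/4$. It uses $O(\sqrt{T_1T_d}/\gamma^2)$ samples.

**A two-point lower bound.** In all the lower bounds, the noise is standard Gaussian and $\theta_u=0$. Suppose that a valid test uses $n$ samples per user. Let $v$'s logger avoid $e_1$, and compare $\theta_v=0$ with $\theta_v=\gamma e_1$. The KL divergence is $n\kappa\gamma^2/2$, and Pinsker's inequality requires it to be at least $1/2$. So even for stationary loggers,
$$n\ge T_1/\gamma^2. \tag{8}$$

**Adaptive lower bound.** Let $\mathbb P_0$ be the law of the data when $\theta_v=0$. Let $\mathbb P_1$ be their law when $\theta_v\sim\mathcal N(0,\tau^2I)$, with $\tau^2=16\gamma^2/d$. Under $\mathbb P_1$, the posterior after $t$ rounds is $\mathcal N(\bar\theta_t,\Gamma_t)$, where
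$$\Gamma_t=\Big(\tau^{-2}I+\sum_{i\le t}a_ia_i^\top\Big)^{-1}\preceq\tau^2I,\qquad\bar\theta_t=\Gamma_t\sum_{i\le t}r_ia_i .$$
Under both hypotheses, let the logger avoid $\bar\theta_{t-1}$ in round $t$. This rule depends only on the observed history, so the actions have the same conditional law under both.

Under $\mathbb P_1$, the reward is conditionally $\mathcal N(\langle\bar\theta_{t-1},a_t\rangle,1+q_t)$, where $q_t=a_t^\top\Gamma_{t-1}a_t\le\tau^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\frac12\sum_t\mathbb E_1\big[\langle\bar\theta_{t-1},a_t\rangle^2+q_t-\log(1+q_t)\big].$$
The posterior mean is a $\mathbb P_1$-martingale starting at zero. Its increments have conditional second moment $\|\Gamma_{t-1}a_t\|^2/(1+q_t)\le\tau^4$. By the choice of logger,
$$\mathbb E_1\langle\bar\theta_{t-1},a_t\rangle^2=\kappa\,\mathbb E_1\|\bar\theta_{t-1}\|^2\le\kappa(t-1)\tau^4 .$$
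Now use $q-\log(1+q)\le q^2/2$, and $\kappa n\ge1$ from (8):
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le(\kappa n^2+n)\tau^4/4\le\kappa n^2\tau^4/2. \tag{9}$$

The prior gives $\|\theta_v\|<\gamma$ probability at most $(e/16)^{d/2}<0.03$. It gives $\|\theta_v\|>1$ probability at most $16\gamma^2\le0.04$. A valid test thus forces
$$\mathrm{TV}(\mathbb P_1,\mathbb P_0)\ge0.93\cdot\tfrac34-\tfrac14>0.4 .$$
By Pinsker's inequality and (9), $n\ge d\sqrt{T_1}/(20\gamma^2)$. Combining this with (8) and Theorem 4.5,
$$n_{\rm ad}\gtrsim\frac{T_1+d\sqrt{T_1}}{\gamma^2}\asymp\frac{d(S^2+S\sqrt d)}{\gamma^2}\asymp\frac{\sqrt{T_1T_d}}{\gamma^2}.$$

**Stationary lower bound.** Repeat the argument with the logger that takes the first candidate. Then (9) holds with $1/d$ in place of $\kappa$, which gives $n\gtrsim d^{3/2}/\gamma^2$. Combine this with (8).

**Stationary upper bound.** Let $F=d(\sqrt d+S^2)$. Give each user two blocks of length $\ell=\lceil CF/\gamma^2\rceil$, for a large absolute constant $C$. Form $G$ as in Section A.2, using ordinary least squares on each block.

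Write $\Sigma^{(u)},\Sigma^{(v)}$ for the two loggers' second moments. Since $\ell\gtrsim CT_1\log d$, Lemma B.3 applies. With probability at least $0.99$, all four Gram matrices dominate half their expectations.

Condition on such actions. The errors $\xi_1,\xi_2$ are then independent and centered, with covariances at most $\Gamma=\frac2\ell\big((\Sigma^{(u)})^{-1}+(\Sigma^{(v)})^{-1}\big)$. Therefore
$$\mathbb E\big(G-\|\Delta\|^2\big)^2\le2\|\Gamma\|_F\|\Delta\|^2+\|\Gamma\|_F^2 .$$
Theorem 4.5 gives $\|\Gamma\|_F\lesssim F/\ell\le\gamma^2/C$. For large $C$, Chebyshev's inequality shows that comparing $G$ with $\gamma^2/2$ errs with total probability at most $1/4$. ∎

## B Technical Lemmas

The following are known results. An *isotropic* law is centered and has identity covariance.

**Lemma B.1** (Slicing theorem, in its form for densities; Klartag and Lehec, 2025). There is an absolute constant $C_0$ such that every isotropic log-concave density on $\mathbb R^i$ is bounded by $C_0^i$.

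**Lemma B.2.** There is an absolute constant $c_0>0$ such that every isotropic log-concave real variable $X$ satisfies $\mathbb P(|X|>t)\le e^{-c_0t}$ for all $t\ge0$.

This combines two bounds from Lovász and Vempala (2007, Section 5): the density is bounded below by an absolute constant on $[-\frac19,\frac19]$, and $\mathbb P(|X|>t)\le e^{1-t}$.

**Lemma B.3** (Matrix Chernoff bound; Tropp, 2012). Let $a_1,\dots,a_\ell$ be i.i.d. in the unit ball, with second moment $\Sigma\succeq I/T_1$. Then $\sum_ta_ta_t^\top\succeq\ell\Sigma/2$ with probability at least $1-de^{-\ell/(8T_1)}$.
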